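\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\vn}{\mathbf{n}}
\newcommand{\vr}{\mathbf{r}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\CRB}{\textnormal{CRB-S}}
\newcommand{\nm}[1]{\lVert #1\rVert}

\begin{document}
\title{A Short Proof that the Cram\'er-Rao Bound\\
Is Achievable in Noisy Compressed Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For Gaussian measurement matrices, it was shown in \cite{BKT} that a jointly
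typical estimator, which knows only the size of the support of a sparse vector,
asymptotically attains the Cram\'er-Rao bound for a known support. The result
was extended in \cite{NBJ} to matrices that satisfy a concentration of measure
inequality. Both arguments bound the probability that each wrong support is
typical, and then analyze a sum over exponentially many supports. This
correspondence gives a proof that needs neither step. We impose one scalar
condition on the noise per column of the matrix, and one more on the residual
energy. Expanding a square then excludes all wrong supports at once. The proof
works whenever the ratio $\alpha$ of sparsity to number of measurements is below
$1/2$, a larger range than that of \cite{NBJ}. The limiting mean square error is
$\alpha\sigma^2/(1-\alpha)$, which corrects the value printed there.
\end{abstract}

\section{Introduction}
Compressed sensing is concerned with estimating a sparse vector from a small
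number of linear measurements. In the noisy version of the problem one observes
\begin{equation}\label{model}
\vy=\A\vs+\vn,
\end{equation}
where $\A=[\va_1\ \dots\ \va_M]$ is a known $N\times M$ matrix and
$\vn\sim\mathcal N(0,\sigma^2\mathbf I)$. The unknown vector $\vs$ is
deterministic, and its support $\tau$ has $K$ elements. We write
\[
\alpha=K/N,\qquad \beta=M/K,\qquad \mu=\min_{i\in\tau}|s_i|.
\]
Limits are taken as $N\to\infty$ with $\alpha$, $\beta$ and $\sigma$ fixed.

If a genie reveals $\tau$, the Cram\'er-Rao bound on the mean square error (MSE)
of an unbiased estimator is
\begin{equation}\label{crb}
\CRB=\sigma^2\operatorname{Trace}\{(\A_\tau^T\A_\tau)^{-1}\},
\end{equation}
where $\A_\tau$ consists of the columns indexed by $\tau$. The bound is the same
when only $K$ is known, provided that any $2K$ columns are linearly independent
\cite{BE}. The question is whether it can then be attained. Babadi, Kalouptsidis
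and Tarokh \cite{BKT} showed that for Gaussian $\A$ it is attained asymptotically
by the typicality decoder of Ak\c{c}akaya and Tarokh \cite{AT}.

Niazadeh, Babaie-Zadeh and Jutten \cite{NBJ} considered a larger family of
matrices, and we adopt their setting. The entries of $\A$ are independent and
identically distributed (i.i.d.), with a fixed law for which
\begin{equation}\label{conc}
\PP\bigl\{\bigl|\nm{\A\vx}^2-N\bigr|\ge wN\bigr\}\le 2e^{-Nc_0(w)}
\end{equation}
for all unit vectors $\vx$ and all $w\in(0,1)$, with $c_0(w)>0$. Once drawn, the
matrix is held fixed, so the MSE is an average over the noise alone. The
achievability theorem of \cite{NBJ} assumes that $K\mu^4/\log K\to\infty$, that
$\nm{\vs}$ grows at most polynomially, and that
\begin{equation}\label{region}
\alpha<\frac1{9+4\log(\beta-1)}.
\end{equation}
In the sparse regime $\beta>2$ of \cite{AT}, where (\ref{region}) originates,
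this forces $\alpha<1/9$.

The conclusion of that theorem needs one correction. Following \cite{BKT}, it is
written with $\alpha\sigma^2$ standing for the limit of $\CRB$. The authors of
\cite{BKT} have since withdrawn this value \cite{BKTc,BBKT}, and have restated
their Gaussian result as $\text{MSE}-\CRB\to0$. We prove the theorem of
\cite{NBJ} in this form, and show that the limit is $\alpha\sigma^2/(1-\alpha)$
for the whole family (\ref{conc}). We also show that the inequality with
$\alpha\sigma^2$ is false, however the estimator is tuned.

The proofs in \cite{BKT,NBJ,BKTc} follow one plan, and a union bound of the same
kind is used for sub-Gaussian matrices in \cite{TBH}. A Chernoff bound is derived
for each wrong support. The bounds are summed according to the overlap with
$\tau$, and the largest term is located by the three calculus lemmas
\cite[Lemmas 3.4--3.6]{AT}. In \cite{NBJ} one must also optimize a non-central
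$\chi^2$ bound and approximate its non-centrality parameter.

Here we compare each wrong least squares fit directly with the correct one. A
support that drops $k$ true columns adds exactly $k$ false ones. If the false
columns are only weakly correlated with the correct residual, then what they gain
is a small fraction of what is lost, for every $k$. The noise therefore enters
only through $M$ scalar Gaussian variables and one central $\chi^2$ variable. The
matrix enters through a lower bound on its sparse singular values. Any positive
constant will do in that bound, so crude counting suffices, and (\ref{region})
relaxes to $\alpha<1/2$.

The ingredients have precedents. Comparing the correlations of a residual with
the smallest fitted coefficient is a known way of certifying that a sparse least
squares solution is globally optimal; see \cite{YLZ,CGO}, and \cite{ZZ} for
related results on $\ell_0$ selection. We use a version with a margin, which is
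what a typicality test requires. Our matrix lemma combines the covering argument
of \cite{BDDW} with the splitting of the sphere into nearly sparse and spread
vectors from \cite{LPRT,RV09}. Both steps are proved below, and no lemma of
\cite{BKT,NBJ,AT} is used.

Section~\ref{sec:typ} shows that the true support is very likely to be the only
typical one. Section~\ref{sec:crb} deduces the achievability theorem. The
Appendix contains the $\chi^2$ tail bound that we need, and obtains from the same
formula both assertions of \cite[Theorem 2.1]{NBJ}.

\section{Statement and proof of the typicality theorem}\label{sec:typ}
Throughout, $\xi$ is a subset of $\{1,\dots,M\}$ with $K$ elements, and
$\Pi_\xi^\perp$ is the projector onto the orthogonal complement of the columns of
$\A_\xi$. The \emph{fit on $\xi$} is the vector $\vu\in\mathbb R^M$ supported in
$\xi$ that minimizes $\nm{\vy-\A\vu}$. Its residual is $\Pi_\xi^\perp\vy$.

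\begin{definition}[Joint Typicality \cite{AT}]
The set $\xi$ is \emph{typical} with order $\epsilon$ if $\A_\xi$ has rank $K$ and
\[
\bigl|\nm{\Pi_\xi^\perp\vy}^2-(N-K)\sigma^2\bigr|<N\epsilon .
\]
\end{definition}

We first consider a deterministic matrix such that, for some $c>0$,
\begin{equation}\label{good}
\begin{aligned}
\nm{\A\vx}^2&\ge cN\nm{\vx}^2&&\text{for all $2K$-sparse }\vx,\\
\nm{\va_j}^2&\le 2N&&\text{for all }j.
\end{aligned}
\end{equation}
Let $\rho$ be the infimum of $\nm{\A\vh}^2/N$ over all $\xi\ne\tau$ and all $\vh$
supported in $\tau\cup\xi$ with $|h_i|\ge1$ for every $i\in\tau\setminus\xi$.
Clearly $\rho\ge c$. The only purpose of $\rho$ is to allow orders $\epsilon$ as
large as those of the earlier papers; for small orders it may be replaced by $c$.

\begin{theorem}[Uniqueness of the Typical Support]\label{thm:typ}
Let $\A$ satisfy (\ref{good}), let $0<\theta<1$, and let
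$0<\epsilon\le(1-\theta)^4\rho\mu^2$. Then $\tau$ is typical and no other set is,
except on a noise event $F$ with
\[
\PP\{F\}\le2(M+1)\exp\bigl(-bN\min\{\epsilon^2,\epsilon,\mu^2\}\bigr),
\]
where $b>0$ depends only on $c$, $\theta$ and $\sigma$.
\end{theorem}

\begin{proof}
Let $\vs^\circ$ be the fit on $\tau$, let
$\vr=\vy-\A\vs^\circ=\Pi_\tau^\perp\vn$, and put $m=(1-\theta)\mu$. Let $F$ be
the event that one of the following $M+1$ inequalities fails:
\begin{align}
|s_i^\circ-s_i|&\le\theta\mu &&(i\in\tau),\label{e1}\\
|\va_j^T\vr|&\le\theta cNm/2 &&(j\notin\tau),\label{e2}\\
\bigl|\nm{\vr}^2-(N-K)\sigma^2\bigr|&<\theta N\epsilon.\label{e3}
\end{align}
On $\tau$, the error $\vs^\circ-\vs$ is a centered Gaussian vector with covariance
$\sigma^2(\A_\tau^T\A_\tau)^{-1}$. So by (\ref{good}), the variables in (\ref{e1})
and (\ref{e2}) are centered Gaussians with variances at most $\sigma^2/(cN)$ and
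$2N\sigma^2$, respectively. The Gaussian tail bound, together with the $\chi^2$
bound (\ref{central}) for (\ref{e3}), gives the estimate of $\PP\{F\}$.

Suppose that (\ref{e1})--(\ref{e3}) hold. Then $\tau$ is typical by (\ref{e3}).
Take $\xi\ne\tau$, let $\vu$ be the fit on $\xi$, and put
\[
\vh=\vu-\vs^\circ,\qquad k=|\tau\setminus\xi|=|\xi\setminus\tau| .
\]
For $i\in\tau\setminus\xi$ we have $|h_i|=|s_i^\circ|\ge m$. Hence
$m\sqrt k\le\nm{\vh}$ and $\nm{\A\vh}^2\ge\rho Nm^2$. Since $\vr$ is orthogonal to
the columns of $\A_\tau$, only the $k$ indices in $\xi\setminus\tau$ contribute to
$\vr^T\A\vh$. By (\ref{e2}), the Cauchy-Schwarz inequality and (\ref{good}),
\[
2|\vr^T\A\vh|\le\theta cNm\sqrt k\,\nm{\vh}\le\theta cN\nm{\vh}^2
\le\theta\nm{\A\vh}^2 .
\]
Therefore
\begin{align*}
\nm{\Pi_\xi^\perp\vy}^2=\nm{\vr-\A\vh}^2
&\ge\nm{\vr}^2+(1-\theta)\rho Nm^2\\
&\ge\nm{\vr}^2+N\epsilon/(1-\theta).
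\end{align*}
By (\ref{e3}) and $1/(1-\theta)\ge1+\theta$, this exceeds
$(N-K)\sigma^2+N\epsilon$. So $\xi$ is not typical.
\end{proof}

It remains to verify (\ref{good}) for randomly generated matrices. Taking
$\vx=\ve_1$ in (\ref{conc}) gives $\PP\{A_{11}^2\ge2N\}\le2e^{-Nc_0(1/2)}$, so the
entries are sub-Gaussian. The law of large numbers, applied with $\vx=\ve_1$ and
$\vx=(\ve_1+\ve_2)/\sqrt2$, then shows that they have mean $0$ and variance $1$.

We use two elementary facts about nets \cite[Lemmas 5.2 and 5.4]{V}. The unit
sphere of $\mathbb R^d$ has a $w$-net with at most $(1+2/w)^d$ points. The norm of
a symmetric matrix is at most twice the largest modulus of its quadratic form on a
$1/4$-net.

\begin{lemma}\label{lem:matrix}
Let $\A$ have i.i.d.\ entries and satisfy (\ref{conc}), and let $\alpha<1/2$.
There is $c>0$, independent of $N$, such that (\ref{good}) fails with probability
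exponentially small in $N$.
\end{lemma}

\begin{proof}
Put $\B=\A/\sqrt N$ and $d=\lceil\delta N\rceil$. Apply (\ref{conc}) with $w=1/4$
to a $1/4$-net on each set of $d$ coordinates. This shows that the event $G$ that
\[
\tfrac12\nm{\vx}^2\le\nm{\B\vx}^2\le\tfrac32\nm{\vx}^2
\quad\text{for all $d$-sparse }\vx
\]
fails with probability at most $2(9eM/d)^de^{-Nc_0(1/4)}$. Fix $\delta>0$ so small
that this decays exponentially. On $G$ we have $\nm{\va_j}^2\le2N$. Cutting $\B$
into blocks of at most $d$ columns also gives $\nm{\B}\le L$ on $G$, where
$L^2=\frac32\lceil\alpha\beta/\delta\rceil$.

We claim that for fixed $t\in(0,1/3]$ and all large $N$, every unit vector $\vz$
satisfies
\begin{equation}\label{ball}
\PP\{G\text{ holds and }\nm{\B\vz}\le t\}\le(15Lt)^N .
\end{equation}
Put $\eta=1/(5L)\le1/5$, and let $\vz'$ retain the entries of $\vz$ of modulus at
most $d^{-1/2}$. Then $\vz-\vz'$ is $d$-sparse. If $\nm{\vz'}<\eta$, then on $G$
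we have $\nm{\B\vz}\ge(1-\eta)/\sqrt2-L\eta>1/3$, and the probability is zero.

Suppose that $\nm{\vz'}\ge\eta$. The characteristic function $\phi$ of an entry
obeys $|\phi(\omega)|\le e^{-\omega^2/4}$ on some interval
$|\omega|\le\omega_0$. With $W=\sum_jA_{1j}z_j$ and an independent
$g\sim\mathcal N(0,1)$,
\begin{align*}
\EE e^{-W^2/(2t^2)}&=\EE e^{\mathrm igW/t}=\EE\prod_j\phi(gz_j/t)\\
&\le\EE e^{-g^2\eta^2/(4t^2)}+\PP\{|g|>\omega_0t\sqrt d\}\\
&\le\sqrt2\,t/\eta+o(1),
\end{align*}
uniformly in $\vz$. The rows are independent, so Markov's inequality gives
\[
\PP\{\nm{\B\vz}\le t\}\le\bigl(\sqrt e\,\EE e^{-W^2/(2t^2)}\bigr)^N
\le(3t/\eta)^N
\]
for large $N$. This proves (\ref{ball}).

The $2K$-sparse unit vectors have a $t/(2L)$-net of at most $2^M(5L/t)^{2K}$ unit
vectors. By (\ref{ball}), the probability that $G$ holds and $\nm{\B\vz}\le t$ at
some point of this net is at most
\[
\bigl[2^{\alpha\beta}(5L/t)^{2\alpha}\,15Lt\bigr]^N .
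\]
Since $2\alpha<1$, we can fix $t$ so that the bracket is at most $1/2$. If $G$
holds and there is no such point, then $\nm{\B}\le L$ gives $\nm{\B\vx}\ge t/2$
for every $2K$-sparse unit vector $\vx$. Take $c=t^2/4$.
\end{proof}

\section{The Cram\'er-Rao bound and the error of the\\
Jointly Typical Estimator}\label{sec:crb}
The genie aided fit $\vs^\circ$ is unbiased, and its covariance, noted above, gives
\begin{equation}\label{oracle}
\EE\nm{\vs^\circ-\vs}^2=\CRB .
\end{equation}
We will compare the typical estimator with $\vs^\circ$. From now on, ``almost
surely'' refers to the draw of the sequence of matrices. By
Lemma~\ref{lem:matrix} and the Borel-Cantelli lemma, (\ref{good}) almost surely
holds for all large $N$.

The next lemma only evaluates two constants. It is not needed to prove
$\text{MSE}-\CRB\to0$ for small orders $\epsilon$. It uses the following standard
fact \cite[Corollary 3.1]{RV13}. Let $\va\in\mathbb R^N$ have i.i.d.\ sub-Gaussian
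entries with mean $0$ and variance $1$, and let $V$ be a fixed subspace. Then, for
all $w>0$,
\begin{equation}\label{dist}
\PP\bigl\{\bigl|\operatorname{dist}(\va,V)-\sqrt{N-\dim V}\bigr|>w\bigr\}
\le2e^{-b'w^2},
\end{equation}
where $b'>0$ depends only on the law of the entries.

\begin{lemma}\label{lem:const}
Under the hypotheses of Lemma~\ref{lem:matrix}, almost surely
\[
\CRB\to\frac{\alpha\sigma^2}{1-\alpha}
\qquad\text{and}\qquad\liminf\rho\ge1-\alpha .
\]
\end{lemma}

\begin{proof}
For $i\in\tau$ and $T\supseteq\tau$ with $|T\setminus\tau|\le1/c$, let $D(i,T)$ be
the distance from $\va_i$ to the span of the other columns of $\A_T$. That span is
independent of $\va_i$. Under (\ref{good}) and for large $N$, its dimension is
$|T|-1=K+O(1)$. There are polynomially many pairs $(i,T)$. So (\ref{dist}) with
$w=N^{1/4}$ shows that almost surely $D(i,T)^2/N\to1-\alpha$, uniformly in $(i,T)$.

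The diagonal entries of $(\A_\tau^T\A_\tau)^{-1}$ are the numbers $D(i,\tau)^{-2}$,
which gives the first assertion. For the second, take $\xi$ and $\vh$ as in the
definition of $\rho$. If $|\tau\setminus\xi|>1/c$, then $\nm{\A\vh}^2\ge N$ by
(\ref{good}). Otherwise $\nm{\A\vh}\ge D(i,\tau\cup\xi)$ for any
$i\in\tau\setminus\xi$.
\end{proof}

\begin{definition}[Jointly Typical Estimator \cite{BKT,NBJ}]
If exactly one set is typical with order $\epsilon$, then $\hat\vs$ is the fit on
that set. Otherwise $\hat\vs=\mathbf 0$.
\end{definition}

The order $\epsilon$ is left unspecified in the statement in \cite{NBJ}. In
\cite{AT,BKTc} it is $\zeta(1-\alpha)\mu^2$ with $2/3<\zeta<1$. We cover this
choice as well as smaller ones.

\begin{theorem}[Achievability of the Cram\'er-Rao Bound]\label{thm:main}
Let $\A$ have i.i.d.\ entries and satisfy (\ref{conc}). Suppose that
\begin{itemize}
\item $K\mu^4/\log K\to\infty$,
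\item $\nm{\vs}$ grows at most polynomially in $N$,
\item $\alpha<1/2$.
\end{itemize}
Fix $\zeta\in(0,1)$. Let $\epsilon=\zeta(1-\alpha)\mu^2$, or more generally let
\begin{equation}\label{order}
0<\epsilon\le\zeta(1-\alpha)\mu^2,\qquad N\epsilon^2/\log N\to\infty .
\end{equation}
Then almost surely $\EE\nm{\hat\vs-\vs}^2-\CRB$ tends to zero faster than every
power of $1/N$, and
\[
\EE\nm{\hat\vs-\vs}^2\to\frac{\alpha\sigma^2}{1-\alpha}.
\]
\end{theorem}

\begin{proof}
Choose $\theta\in(0,1)$ with $(1-\theta)^4>\zeta$. By Lemmas~\ref{lem:matrix} and
\ref{lem:const}, Theorem~\ref{thm:typ} almost surely applies for all large $N$. By
(\ref{order}), $\PP\{F\}$ decays faster than every power of $1/N$.

Outside $F$ we have $\hat\vs=\vs^\circ$. For any fit $\vu$, the vector $\A\vu$ is a
projection of $\vy$, so $\nm{\vu}\le\nm{\vy}/\sqrt{cN}$ by (\ref{good}). Both
$\hat\vs$ and $\vs^\circ$ obey this bound, and hence
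\[
\EE\nm{\hat\vs-\vs^\circ}^2\le\frac4{cN}
\bigl(\EE\nm{\vy}^4\;\PP\{F\}\bigr)^{1/2}.
\]
As $\nm{\vy}\le\sqrt{2NK}\nm{\vs}+\nm{\vn}$, the fourth moment grows at most
polynomially. So the right side decays faster than every power of $1/N$. By
(\ref{oracle}) and the triangle inequality in $L^2$,
\[
\Bigl|\bigl(\EE\nm{\hat\vs-\vs}^2\bigr)^{1/2}-\sqrt{\CRB}\Bigr|
\le\bigl(\EE\nm{\hat\vs-\vs^\circ}^2\bigr)^{1/2}.
\]
Since $\CRB\le\alpha\sigma^2/c$, the first assertion follows.
Lemma~\ref{lem:const} gives the second.
\end{proof}

Two remarks explain the form of this statement. First, no choice of $\epsilon$
restores the bound $\alpha\sigma^2$ printed in \cite{NBJ}. Let all non-zero entries
of $\vs$ equal $N$, and put $Z=\nm{\vs^\circ-\vs}^2$. Either $\hat\vs=\vs^\circ$,
or $\hat\vs$ vanishes at some index of $\tau$. Thus, for every $\epsilon$,
\[
\EE\nm{\hat\vs-\vs}^2\ge\EE\min\{Z,N^2\}\ge\EE Z-\EE Z^2/N^2 .
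\]
Since $Z$ is the squared norm of a centered Gaussian vector,
$\EE Z^2\le3(\EE Z)^2$. The right side therefore tends to
$\alpha\sigma^2/(1-\alpha)>\alpha\sigma^2$.

Second, independence of the entries, which is a standing assumption of \cite{NBJ},
cannot simply be omitted. A Gaussian matrix with $N/\ell$ rows, each repeated
$\ell>1/\alpha$ times, satisfies (\ref{conc}) and has rank less than $K$. Under
(\ref{conc}) alone, the condition on $\alpha$ must therefore involve $c_0$. The
first paragraph of the proof of Lemma~\ref{lem:matrix}, with $d=2K$, supplies such
a condition: it gives (\ref{good}) with $c=1/2$ when
$2\alpha\log(9e\beta/2)<c_0(1/4)$. Taking $\theta=1/2$ and $\epsilon=\mu^2/32$, the
proof above then yields $\text{MSE}-\CRB\to0$ without independence.

\section{Conclusion}
The jointly typical estimator attains the Cram\'er-Rao bound because it coincides
with the genie aided fit whenever $M+1$ scalar inequalities on the noise hold. This
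reduces the theorem of \cite{NBJ} to a lower bound, with an arbitrary constant, on
the sparse singular values of the matrix. For i.i.d.\ matrices that satisfy
(\ref{conc}), such a bound holds for every $\alpha<1/2$ and every fixed $\beta$.
The estimator is unchanged and still requires an exhaustive search.

\appendix
Only (\ref{central}) below was used above. We add (\ref{noncentral}) so that
\cite[Theorem 2.1]{NBJ} is also recovered. The calculation is classical; see
\cite[Lemma 1]{LM} and \cite[Lemma 8.1]{Bi}.

\medskip\noindent\textbf{Lemma A.1.}
{\itshape Let $\A$ be fixed, and let $\A_\xi$ have rank $K<N$. Put
$\gamma^2=\nm{\Pi_\xi^\perp\A\vs}^2/N$, $\sigma'^2=(1-\alpha)\sigma^2$ and
$v=\epsilon/\sigma^2$. If $\xi=\tau$, then
\begin{equation}\label{central}
\PP\{\tau\text{ is not typical}\}\le2e^{-N\min\{v^2,v\}/8}.
\end{equation}
If $\epsilon<\gamma^2$, then
\begin{equation}\label{noncentral}
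\PP\{\xi\text{ is typical}\}\le
\exp\Bigl(-\frac{(N-K)(\gamma^2-\epsilon)^2}
{4\sigma'^2(\sigma'^2+2\gamma^2)}\Bigr).
\end{equation}}

\begin{proof}
Put $q=N-K$ and $\lambda=N\gamma^2/\sigma^2$. The variable
$X=\nm{\Pi_\xi^\perp\vy}^2/\sigma^2$ is a sum of squares of $q$ independent
Gaussians of unit variance, whose squared means add up to $\lambda$. For $t>-1/2$,
Gaussian integration gives
\begin{align*}
\psi(t)&:=\log\EE e^{-t(X-q-\lambda)}\\
&=\frac q2\bigl(2t-\log(1+2t)\bigr)+\frac{2\lambda t^2}{1+2t}.
\end{align*}
If $\xi=\tau$, then $\lambda=0$ and $\psi(t)\le2Nt^2$ for $|t|\le1/4$. Markov's
inequality with $t=\pm\min\{v,1\}/4$ gives (\ref{central}).

For $t\ge0$ we have $\psi(t)\le(q+2\lambda)t^2$. If $\xi$ is typical, then
$X-q-\lambda<-w$ with $w=N(\gamma^2-\epsilon)/\sigma^2$. Markov's inequality with
$t=w/(2q+4\lambda)$ bounds the probability of this by
$\exp(-w^2/(4q+8\lambda))$, which is (\ref{noncentral}).
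\end{proof}

The first assertion of \cite[Theorem 2.1]{NBJ} follows from (\ref{central}). The
double sum in its second assertion equals $N\gamma^2$. That assertion follows from
(\ref{noncentral}) on enlarging the factor $\sigma'^2$ in the denominator to
$\sigma'^2+2\gamma^2$.

\end{document}
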